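\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\N}{\mathcal N}
\newcommand{\Env}{\mathcal E}

\begin{document}

\begin{center}
{\large\bf Exact local rates for the difference of two Gini indices\\ under density ratio models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule
{\small
\begin{quotation}
\noindent
Linking two populations by a density ratio model can reduce the variance of an estimated difference of Gini indices. This paper determines how far the improvement can go in rate. We consider positive populations with densities, fixed sampling fractions, and the regularity conditions of Yuan, Li and Wu (2021). At every point of the model, the minimax rate over root-$n$ neighborhoods is $n^{-1/2}$, $n^{-1}$ or $n^{-3/2}$, and the maximum empirical likelihood estimator attains it. Suppose that the support is an interval, or that the basis is a single monotone function. Then the rate is $n^{-1}$ when the populations coincide and the basis is uncorrelated with the Gini influence function, and it is $n^{-1/2}$ in all other cases. At such coinciding populations we obtain the limiting distribution and a matching variance bound for locally asymptotically unbiased estimators. Two constructions on disconnected supports show that the rate $n^{-3/2}$ occurs, and that the rate $n^{-1}$ can occur for distinct populations.

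\medskip\noindent
{\bf Keywords:} Density ratio model, empirical likelihood, first-order degeneracy, local minimax lower bound.
\end{quotation}}
\hrule

\section{Introduction}

The Gini index is a standard summary of inequality, and two populations are often compared through the difference of their indices. For a measure $M$ on $(0,\infty)$, the index is
\begin{equation}\label{gini}
\Gamma(M)=\frac{\iint|x-y|\,dM(x)\,dM(y)}{\iint(x+y)\,dM(x)\,dM(y)}.
\end{equation}
This form does not require $M$ to have mass one. Given independent samples $X_{i1},\ldots,X_{in_i}$ from $G_i$, $i=0,1$, with $n=n_0+n_1$, we wish to estimate
\[
\delta=\Gamma(G_0)-\Gamma(G_1).
\]
For continuous populations with finite variances, the nonparametric estimator has an error of exact order $n^{-1/2}$ (Hoeffding, 1948; Davidson, 2009).

The density ratio model (DRM) of Anderson (1979) links the populations through
\begin{equation}\label{drm}
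dG_1(x)=\exp\{\theta^\top Q(x)\}\,dG_0(x),\qquad Q=(1,q^\top)^\top ,
\end{equation}
where $q$ is a known $d$-dimensional basis and $G_0$ is unspecified. Yuan, Li and Wu (2021), henceforth YLW, introduced the maximum empirical likelihood estimator (MELE) of $\delta$ under \eqref{drm}, with or without additional point masses at zero. They proved that it is root-$n$ asymptotically normal, with a variance no larger than that of the nonparametric estimator. Their largest simulated gains occur for the difference $\delta$ in the absence of zeros. It is therefore natural to ask when the variance vanishes, what the rate then is, and whether another estimator could be faster.

Other work on efficiency under the DRM does not answer these questions. Zhang and Chen (2023) showed that parametric efficiency is reached for distribution functions and quantiles when one sample dominates. Ma, Zhuang and Liu (2026) found the efficiency bound for an entropic transport cost. They also showed that a vanishing tilt derivative changes the rate when one sampling fraction tends to zero. Their inference for fixed fractions assumes a positive variance.

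There is also a general theory of parameters with a vanishing gradient. Glonek (1993) and Drton and Xiao (2016) studied Wald statistics, Chen and Fang (2019) studied the second-order delta method and the bootstrap, and Bei and Navjeevan (2026) proved that regular estimation is impossible. This theory starts from a given order of degeneracy. For the Gini difference, the main difficulty is to find out where degeneracy occurs in an infinite-dimensional model, and how high its order can be.

We make three contributions, all for positive populations under Conditions C1--C4 below. First, we show that the order is at most three for every basis. The local minimax rate is accordingly $n^{-1/2}$, $n^{-1}$ or $n^{-3/2}$, and the MELE attains it without tuning. Second, we prove a rigidity theorem. If the support is an interval or the density ratio is monotone, then the variance can vanish only when $G_0=G_1$. If the support is an interval or the basis is a single monotone function, no rate faster than $n^{-1}$ is possible. Third, we show that these bounds are reached. Identical exponential or log-normal populations with their usual bases have rate $n^{-1}$. On a union of three intervals we construct an example with rate $n^{-3/2}$, and another with $G_0\ne G_1$ and rate $n^{-1}$.

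Section 2 states the main results, Section 3 gives the examples, and Section 4 discusses their scope. The proofs are in the Supplementary Material that follows.

\section{Main Results}

Let $S\subset(0,\infty)$ be the common support of $G_0$ and $G_1$. Write $\theta^*$ and $\delta^*$ for the true values, and put $\omega=\exp(\theta^{*\top}Q)$. We use the conditions and conventions of YLW for populations without zeros, in the following form.
\begin{itemize}
\item[C1:] The fractions $w_i=n_i/n\in(0,1)$ stay fixed as $n\to\infty$.
\item[C2:] $G_0$ has a Lebesgue density, and \eqref{drm} holds with $\theta=\theta^*$.
\item[C3:] The components of $Q$ are continuous on $(0,\infty)$ and linearly independent on $S$.
\item[C4:] $\int x^2dG_0<\infty$, and $\int(1+x^2)\exp(\theta^\top Q)\,dG_0<\infty$ for all $\theta$ near $\theta^*$.
\end{itemize}

\subsection{The MELE of $\delta$ and the local model}

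Define
\[
\pi_1(x;\theta)=\frac{w_1\exp\{\theta^\top Q(x)\}}{w_0+w_1\exp\{\theta^\top Q(x)\}},\qquad
\pi_0(x;\theta)=1-\pi_1(x;\theta),
\]
and omit the argument $\theta$ when it equals $\theta^*$. With $F=w_0G_0+w_1G_1$, we have $\pi_i\,dF=w_i\,dG_i$. Let $F_n$ be the empirical distribution of the pooled data. The MELE $\hat\theta$ maximizes $\sum_{i,j}\log\pi_i(X_{ij};\theta)$, and $\hat G_i$ is the distribution proportional to $\pi_i(\cdot;\hat\theta)F_n$. The estimator of YLW is
\[
\hat\delta=\frac{\int2x\hat G_0(x)\,d\hat G_0(x)}{\int x\,d\hat G_0(x)}
-\frac{\int2x\hat G_1(x)\,d\hat G_1(x)}{\int x\,d\hat G_1(x)} .
\]
Its value is immaterial when $\hat\theta$ does not exist.

A lower bound has to involve a neighborhood of the truth. For a small vector $\eta\in\mathbb R^{d+1}$ and a small bounded measurable function $h$, let $P_{\eta,h}$ be the law of the data when population $i$ is proportional to
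\[
\pi_i(x;\theta^*+\eta)\{1+h(x)\}\,dF(x),\qquad i=0,1.
\]
These populations again satisfy \eqref{drm}. Write $\delta(P_{\eta,h})$ for their Gini difference, and put
\[
\N(t)=\{P_{\eta,h}:|\eta|\le t,\ \sup|h|\le t\}.
\]
The map $t\mapsto\delta(P_{t\eta,th})$ is smooth near zero. We define the \emph{order} $r$ of $(G_0,G_1)$ as the smallest $k\ge1$ for which the $k$th derivative at zero is nonzero for some $(\eta,h)$.

\subsection{Local minimax rates}

\begin{theorem}\label{t1}
Under Conditions C1--C4, $r\in\{1,2,3\}$, and $r\le2$ if $G_0\ne G_1$. The following hold for every $c>0$.
\begin{itemize}
\item[(a)] The MELE satisfies
\[
\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{P\in\N(c/\sqrt n)}P\{n^{r/2}|\hat\delta-\delta(P)|>C\}=0 .
\]
\item[(b)] There is $\kappa>0$ such that, with the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\delta}\sup_{P\in\N(c/\sqrt n)}P\{n^{r/2}|\tilde\delta-\delta(P)|>\kappa\}\ge\tfrac13 .
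\]
\end{itemize}
\end{theorem}

The estimators in (b) may use knowledge of the center of the neighborhood. Even so, no choice of basis, population or estimator gives a rate faster than $n^{-3/2}$.

\subsection{Identification of the order}

For a distribution $G$ with mean $\mu$ and Gini index $\gamma$, define
\begin{equation}\label{K}
Kf(x)=\frac1\mu\int\{|x-y|-\gamma(x+y)\}f(y)\,dG(y),\qquad \varphi=K1 .
\end{equation}
The function $\varphi$ is the usual influence function of the Gini index. We write $\mu_i,\gamma_i,\varphi_i$ when $G=G_i$. Let $\sigma^2$ be the variance of the normal limit of $\sqrt n(\hat\delta-\delta^*)$.

\begin{theorem}\label{t2}
Assume Conditions C1--C4.
\begin{itemize}
\item[(a)] The statements $r\ge2$ and $\sigma^2=0$ are each equivalent to
\begin{equation}\label{deg}
\varphi_0=\omega\varphi_1\ \text{ on }S\qquad\text{and}\qquad\int q\varphi_0\,dG_0=0 .
\end{equation}
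\item[(b)] Suppose that $S$ is an interval or that $\omega$ is monotone on $S$. If $\varphi_0=\omega\varphi_1$ on $S$, then $G_0=G_1$.
\item[(c)] If $r=3$, then $G_0=G_1$, $d=1$, $q$ is not monotone on $S$, and $S$ is not an interval.
\end{itemize}
Consequently, if $S$ is an interval, or if $d=1$ and $q$ is monotone on $S$, then
\[
r=\begin{cases}2,&\text{if }G_0=G_1\text{ and }\int q\varphi_0\,dG_0=0,\\ 1,&\text{otherwise.}\end{cases}
\]
\end{theorem}

The Wald procedures of YLW for $\delta$ rely on $\sigma^2>0$. Under either hypothesis of (b), the theorem verifies this requirement for every pair of distinct populations. The remaining degenerate points all belong to the null hypothesis $\delta=0$.

\subsection{Limiting distribution and variance bound at identical populations}

Suppose that $G_0=G_1=G$, and let $X\sim G$. For a function $f$, put
\begin{equation}\label{R}
\tilde f=f-\frac{E\{(X+\mu)f(X)\}}{2\mu},\qquad R_f=\tilde f\varphi+K\tilde f .
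\end{equation}
Let $R=(R_{q_1},\ldots,R_{q_d})^\top$. We call an estimator $\tilde\delta$ \emph{locally asymptotically unbiased} if $nE_{P_n}\{\tilde\delta-\delta(P_n)\}\to0$ along $P_n=P_{\eta/\sqrt n,\,h/\sqrt n}$, for every $\eta$ and every bounded $h$.

\begin{theorem}\label{t3}
Assume Conditions C1--C4, $G_0=G_1$, and $E\{q(X)\varphi(X)\}=0$. Let $U\sim N(0,\Omega)$ and $V\sim N(0,\Var R(X))$ be independent, where $\Omega=\{w_0w_1\Var q(X)\}^{-1}$.
\begin{itemize}
\item[(a)] In distribution,
\[
n\hat\delta\to L=-U^\top V-\tfrac12(w_0-w_1)\,U^\top E\{R(X)q(X)^\top\}\,U .
\]
\item[(b)] Every locally asymptotically unbiased estimator satisfies
\[
\liminf_{n\to\infty}n^2E(\tilde\delta^{\,2})\ge\Var L .
\]
\end{itemize}
\end{theorem}

The bound in (b) is the variance of the limit law of the MELE. That law is centered if $w_0=w_1$ or if $E\{R(X)q(X)^\top\}=0$.

\begin{remark}
Excess zeros remove the fast rates. If population $i$ has mass $\nu_i$ at zero, its Gini index is $\nu_i+(1-\nu_i)\gamma_i$. When both $\nu_i$ lie in $(0,1)$, perturbing $\nu_0$ by a small multiple of $n^{-1/2}$ gives a two-point lower bound of order $n^{-1/2}$, which Theorem 1 of YLW attains. When $\nu_0=0$ but this is not known, the alternative $\nu_0=1/(3n)$ is within total variation distance $1/3$ and moves $\delta$ by $(1-\gamma_0)/(3n)$. The rate $n^{-3/2}$ therefore requires the knowledge that there are no zeros.
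\end{remark}

\section{Examples}

\subsection{Scale families}

The derivative of $t\mapsto\Gamma(e^{tq}G)$ at zero is $E\{q(X)\varphi(X)\}$. It vanishes whenever tilting by $q$ only rescales $X$. This is the case for gamma laws with $q(x)=x$ and for log-normal laws with $q(x)=\log x$. By Theorem \ref{t2}, two identical populations of either kind have the exact rate $n^{-1}$.

For the unit exponential law with $q(x)=x$, direct integration gives $\tilde q(x)=x-3/2$ and
\[
\varphi(x)=\tfrac12(x-3)+2e^{-x},\qquad R(x)=\tfrac12(x^2-5x+3)+(4x-2)e^{-x}.
\]
Hence $E\varphi^2(X)=1/12$, $E\{XR(X)\}=0$, and $ER^2(X)=5/4-3/2+20/27=53/108$. With independent standard normal variables $Z_1$ and $Z_2$, Theorem \ref{t3} gives
\[
n\hat\delta\to\Big(\frac{53}{108\,w_0w_1}\Big)^{1/2}Z_1Z_2
\]
in distribution. The nonparametric estimator has asymptotic variance $1/(12w_0w_1n)$, which is larger by the factor $9n/53$. In contrast, the two distinct exponential laws simulated by YLW have $r=1$, although their Gini indices agree.

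\subsection{Disconnected supports}

The next theorem shows that the bound $r\le3$ is sharp. It also shows that the hypothesis of Theorem \ref{t2}(b) cannot be omitted.

\begin{theorem}\label{t4}
Each of the following occurs in a model that satisfies C2--C4, has a bounded scalar basis, and has a union of three disjoint compact intervals as its support:
\begin{itemize}
\item[(a)] $G_0=G_1$ and $r=3$;
\item[(b)] $G_0\ne G_1$ and $r=2$.
\end{itemize}
The same two examples work for every $w_0\in(0,1)$.
\end{theorem}

\section{Concluding Remarks}

Under Conditions C1--C4, the local rate of the MELE of a Gini difference cannot be improved at any point of the DRM. That rate can exceed the nonparametric one by a factor of $n$. For interval supports and monotone scalar bases, the largest factor is $\sqrt n$, and it arises only at identical populations.

The results are local, and they assume a correctly specified model with densities. They do not cover discrete populations or vanishing sampling fractions, and Theorem \ref{t3}(b) does not restrict biased estimators. We have not constructed confidence intervals that remain valid near the degenerate points. The minimum-distance method of Bei and Navjeevan (2026) is a natural starting point for that problem.

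\newpage
\begin{center}{\large\bf Supplementary Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\noindent
Section S1 collects the tools, and Sections S2--S5 prove Theorems 1--4. The letter $C$ denotes constants that may change from line to line.

\section{The basic setting and useful lemmas}

\subsection{Expansions}

We use the standard expansion of the MELE (Qin and Zhang, 1997):
\begin{equation}\label{theta}
\hat\eta:=\hat\theta-\theta^*=A^{-1}\frac1n\sum_{i,j}\{i-\pi_1(X_{ij})\}Q(X_{ij})+o_p(n^{-1/2}),\quad
A=\int\pi_0\pi_1QQ^\top dF .
\end{equation}

By C4 we can fix $\epsilon>0$ with $\int(1+x)^2e^{4\epsilon|Q|}dG_1<\infty$. Since $\pi_1dF=w_1dG_1$, the function
\[
\Env(x)=(1+x)\{1+\pi_1(x)e^{2\epsilon|Q(x)|}\}
\]
belongs to $L^2(F)$. Every derivative of the logistic function is bounded by a multiple of the first derivative, whose logarithm is 1-Lipschitz. Thus, for $|\theta-\theta^*|\le\epsilon$ and each order $j\ge1$,
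\begin{equation}\label{env}
|\partial_\theta^j\pi_i(x;\theta)|\le C_j\,\pi_0(x)\pi_1(x)e^{2\epsilon|Q(x)|}.
\end{equation}

Define
\[
T(\theta,M)=\Gamma\{\pi_0(\cdot;\theta)M\}-\Gamma\{\pi_1(\cdot;\theta)M\},
\]
so that $\delta(P_{\eta,h})=T(\theta^*+\eta,F+hF)$. For a signed measure $H$ on $S$ with $\int\Env\,d|H|<\infty$, let $T_k(\eta,H)$ be the $k$th Taylor coefficient of $t\mapsto T(\theta^*+t\eta,F+tH)$ at zero. Put $H_n=F_n-F$.

\begin{lemma}\label{l1}
For each $k\ge1$ the following hold.
\begin{itemize}
\item[(a)] $\delta(P_{\eta,h})=\delta^*+\sum_{1\le j<k}T_j(\eta,hF)+O(t^k)$, uniformly over $|\eta|\le t$ and $\sup|h|\le t$, as $t\to0$.
\item[(b)] $T(\hat\theta,F_n)=\delta^*+\sum_{1\le j<k}T_j(\hat\eta,H_n)+O_p(n^{-k/2})$.
\item[(c)] For $j=1,2$, if $T_j(\eta,hF)=0$ for all $\eta$ and all bounded $h$, then $T_j\equiv0$.
\item[(d)] $\hat\delta-T(\hat\theta,F_n)$ is $O_p(n^{-1})$, and it is $O_p(n^{-3/2})$ if $G_0=G_1$.
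\end{itemize}
\end{lemma}

\begin{proof}
$T$ is a rational function of four integrals $\iint g_\theta\,dM\,dM$, where $g_\theta(x,y)$ is $|x-y|$ or $x+y$ multiplied by $\pi_i(x;\theta)\pi_i(y;\theta)$. Its denominators are positive at $(\theta^*,F)$. By \eqref{env}, $g_\theta$ and each of its $\theta$-derivatives are bounded by $C\Env(x)\Env(y)$. Taylor's formula gives (a).

For (b), any fixed kernel $g$ with this bound satisfies
\begin{equation}\label{V}
\iint g\,dF\,dH_n=O_p(n^{-1/2}),\qquad\iint g\,dH_n\,dH_n=O_p(n^{-1}).
\end{equation}
The first integral is an average of independent centered terms with bounded variances. The second is $n^{-2}$ times a double sum. Its terms for distinct unordered pairs are centered and uncorrelated with bounded variances, and its $n$ diagonal terms have bounded first moments.

The bounds \eqref{V} hold uniformly in $t\in[0,1]$ for $g=\partial_\theta^jg_\theta$ at $\theta=\theta^*+t\hat\eta$. To see this, expand $g$ to first order about $\theta^*$. The remainder contributes at most $C|\hat\eta|^2\{\int\Env\,d(F+F_n)\}^2=O_p(n^{-1})$.

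Now differentiate any of the four integrals $k$ times along $(\theta^*+t\hat\eta,F+tH_n)$. Each resulting term has $l\le2$ factors $H_n$ produced by differentiation, and $k-l$ factors $\hat\eta$. It is therefore $O_p(n^{-k/2})$, uniformly in $t$. The chain rule gives the same bound for $T$, and (b) follows.

For (c), $T_1$ and $T_2$ are polynomials in $\eta$. Their coefficients are constants, integrals $\int g\,dH$, or integrals $\iint g\,dH\,dH$ with $g$ symmetric. All these functions $g$ are continuous. If such an integral vanishes for every $H=hF$, then $g=0$ almost everywhere, and hence everywhere on $S$ or $S\times S$.

For (d), there are almost surely no ties. Separating the diagonal of the double sum gives
\[
\frac{\int2x\hat G_i\,d\hat G_i}{\int x\,d\hat G_i}=1+\Gamma(\hat G_i)+\frac{a_i}{n},\qquad
a_i=\frac{\int x\,\pi_i(x;\hat\theta)^2dF_n}{\int\pi_i(x;\hat\theta)\,dF_n\int x\,\pi_i(x;\hat\theta)\,dF_n}=O_p(1).
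\]
If $G_0=G_1$, then $\theta^*=0$ and $\pi_i=w_i$. In that case \eqref{env} gives $a_i=1+O_p(n^{-1/2})$ for both $i$.
\end{proof}

\begin{lemma}\label{l2}
Let $P^*=P_{0,0}$. For small $t$ and $P\in\N(t)$, $E_{P^*}(dP/dP^*)^2\le\exp(Cnt^2)$.
\end{lemma}

\begin{proof}
By \eqref{env}, the function $(1+h)\pi_i(\cdot;\theta^*+\eta)/\pi_i-1$ is bounded in absolute value by $Ct(1+\pi_{1-i}e^{2\epsilon|Q|})$. Its $L^2(G_i)$ norm is $O(t)$, because $\pi_{1-i}^2\,dG_i\le C\,dG_1$. Normalization preserves this bound. The likelihood ratio of one observation thus has second moment at most $1+Ct^2$.
\end{proof}

\begin{lemma}\label{l3}
Let $c(x,y)$ be continuous. If $|x-y|c(x,y)$ agrees on $S\times S$ with a finite sum of products $f(x)g(y)$, then $c(x,x)=0$ on $S$.
\end{lemma}

\begin{proof}
Suppose that $c(x_0,x_0)\ne0$ for some $x_0\in S$. By C2, $S$ has positive Lebesgue measure in every neighborhood of $x_0$, so we may take $x_0$ to be a density point of $S$. For any $N\ge2$ we can then choose points $x_j=x_0+jt+o(t)$ in $S$, $j=1,\ldots,N$, as $t\downarrow0$. The matrix with entries $t^{-1}|x_j-x_k|c(x_j,x_k)$ tends to $c(x_0,x_0)(|j-k|)_{j,k}$. The matrix $(|j-k|)_{j,k}$ has determinant $(-1)^{N-1}(N-1)2^{N-2}\ne0$. The kernel therefore has rank at least $N$ for every $N$, a contradiction.
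\end{proof}

\subsection{Properties of the influence function}

Let $G$ have a density and a finite mean. From \eqref{K},
\begin{equation}\label{phi}
\varphi'(x)=\frac{2G(x)-1-\gamma}{\mu},\qquad\varphi(0)=1-\gamma,\qquad
\lim_{x\to\infty}\{\varphi(x)-x\varphi'(x)\}=-(1+\gamma).
\end{equation}
Thus $\varphi$ is convex and continuously differentiable on $[0,\infty)$, and $d\varphi'=2\,dG/\mu$. The definition of $\gamma$ and the identity $\gamma\mu=\int x(2G-1)\,dG$ give
\begin{equation}\label{orth}
\int\varphi\,dG=0,\qquad\int x\varphi'(x)\,d\varphi'(x)=0 .
\end{equation}
If $\varphi$ were nonnegative, both $\varphi$ and $\varphi'$ would vanish on $S$, contrary to \eqref{phi}. Since $\varphi$ is positive at zero and at infinity, it has exactly two zeros $x_1<x_2$. Both are simple, and $\varphi<0$ between them. By \eqref{orth}, $\varphi$ takes both signs on $S$. Note also that $S$ has no isolated points.

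\begin{lemma}\label{l4}
Let $J\subset[0,\infty)$ be an interval. Let $\psi\in C^1(J)$ satisfy $d\psi'=g\,d\varphi'$ for a locally $G$-integrable $g$. Suppose that $|g\varphi|\le k|\psi|$ on $S\cap J$, where $k$ is continuous on $J$. If $\psi$ and $\psi'$ have a common zero, then $\psi\equiv0$ on $J$.
\end{lemma}

\begin{proof}
The set of common zeros is closed, so it suffices to show that it is open. Let $x_0$ be a common zero and $I$ a short interval around it in $J$. Put $m=\int_I|g|\,d\varphi'$. On $I$ we have $|\psi(x)|\le m|x-x_0|$. We also have $|\varphi(x)|\ge|x-x_0|/C$, whether or not $\varphi(x_0)=0$. Hence $|g|\le Cm$ on $(S\cap I)\setminus\{x_0\}$, and so $m\le Cm\,G(I)$. For short enough $I$ this forces $m=0$, and then $\psi=0$ on $I$.
\end{proof}

\section{Proof of Theorem 1}

\subsection{The order is at most three}

Let $B(M)$ be the denominator in \eqref{gini}. The quadratic form $T_2(0,H)$ has a continuous symmetric kernel. Up to a finite sum of products, this kernel equals
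\[
|x-y|\left\{\frac{\pi_0(x)\pi_0(y)}{B(\pi_0F)}-\frac{\pi_1(x)\pi_1(y)}{B(\pi_1F)}\right\}.
\]
If $r>2$, the kernel vanishes on $S\times S$. By Lemma \ref{l3}, $\pi_1/\pi_0$ is then constant on $S$, so $G_0=G_1$.

Now let $G_0=G_1=G$ and $f=\eta^\top Q$. Define
\begin{equation}\label{dot}
\dot\Gamma_f(M)=\frac{d}{dt}\Gamma(e^{tf}M)\Big|_{t=0}
=\frac{\iint\{|x-y|-\Gamma(M)(x+y)\}\{f(x)+f(y)\}\,dM\,dM}{B(M)} .
\end{equation}
Since $\pi_1(\cdot;\eta)$ is proportional to $e^f\pi_0(\cdot;\eta)$,
\begin{equation}\label{path}
T(\eta,M)=-\int_0^1\dot\Gamma_f\big\{e^{sf}\pi_0(\cdot;\eta)M/w_0\big\}\,ds .
\end{equation}
The part of $T_3(\eta,H)$ that is linear in $\eta$ is therefore minus the second Taylor coefficient of $t\mapsto\dot\Gamma_f(G+tH)$. By \eqref{dot}, up to a finite sum of products, that coefficient has the kernel
\[
\frac{|x-y|}{2\mu}\left[f(x)+f(y)-\frac{E\{(X+\mu)f(X)\}}{\mu}\right].
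\]
If $r>3$, Lemma \ref{l3} makes every such $f$ constant on $S$. This contradicts C3, so $r\le3$.

\subsection{The upper and lower bounds}

Recall that $r=3$ requires $G_0=G_1$. Parts (b)--(d) of Lemma \ref{l1} therefore give $\hat\delta-\delta^*=O_p(n^{-r/2})$ under $P^*$. Uniformly over $P\in\N(c/\sqrt n)$, Lemma \ref{l1}(a) gives $\delta(P)-\delta^*=O(n^{-r/2})$. Lemma \ref{l2} and the Cauchy--Schwarz inequality give $P(\mathcal A)\le C\,P^*(\mathcal A)^{1/2}$ for every event $\mathcal A$. Together these prove (a).

For (b) we use Le Cam's two-point argument. Choose $|\eta|\le1$ and $\sup|h|\le1$ with $T_r(\eta,hF)\ne0$. Let $P_n=P_{t\eta,th}$ with $t=c'/\sqrt n$. By Lemma \ref{l2}, we can choose $c'\in(0,c]$ so that $P_n$ and $P^*$ are within total variation distance $1/3$. By Lemma \ref{l1}(a), there is $\kappa>0$ with $|\delta(P_n)-\delta^*|>2\kappa n^{-r/2}$ for large $n$. No estimate is within $\kappa n^{-r/2}$ of both values. The two error probabilities thus sum to at least $2/3$. \hfill$\square$

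\section{Proof of Theorem 2}

\subsection{Proof of (a)}

The derivative of $\Gamma$ at $G_i$ in a direction $H$ is $\int\varphi_i\,dH$. Hence $T_1(\eta,H)=\int\chi\,dH-\zeta^\top\eta$, where
\[
\chi=\frac{\pi_0\varphi_0}{w_0}-\frac{\pi_1\varphi_1}{w_1}=\frac{\varphi_0-\omega\varphi_1}{w_0+w_1\omega},\qquad
\zeta=\int\pi_1Q\varphi_0\,dG_0+\int\pi_0Q\varphi_1\,dG_1 .
\]
So $r\ge2$ if and only if $\chi=0$ on $S$ and $\zeta=0$. When $\chi=0$ we have $\zeta=\int Q\varphi_0\,dG_0$, whose first entry vanishes. This gives \eqref{deg}.

By Lemma \ref{l1} and \eqref{theta},
\[
\hat\delta-\delta^*=\frac1n\sum_{i,j}\xi_i(X_{ij})+o_p(n^{-1/2}),\qquad
\xi_i=\chi-(i-\pi_1)\zeta^\top A^{-1}Q .
\]
We have $\int\chi\,dF=0$, and $\int\pi_1\chi\,dF$ is the first entry of $\zeta$. Also, $\int\pi_0\pi_1Q\,dF$ is the first column of $A$. It follows that $\int\xi_i\,dG_i=0$ for both $i$. Therefore
\[
\sigma^2=\int(\pi_0\xi_0^2+\pi_1\xi_1^2)\,dF=\int\chi^2dF+\zeta^\top A^{-1}\zeta ,
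\]
which vanishes exactly when $r\ge2$.

\subsection{Proof of (b) for a monotone density ratio}

After interchanging the populations if necessary, let $\omega$ be nondecreasing on $S$. Put $W=\varphi_0'\varphi_1-\varphi_0\varphi_1'$. Away from the two zeros of $\varphi_1$, the ratio $\varphi_0/\varphi_1$ is differentiable and equals $\omega$ on $S$. Since $S$ has no isolated points, $W\ge0$ on $S$. The function $W$ is continuous, and it is constant on each interval outside $S$. Thus $W(0)\ge0$ and $W(\infty)\ge0$. By \eqref{phi},
\begin{align*}
W(0)&=(1-\gamma_0)(1+\gamma_1)/\mu_1-(1+\gamma_0)(1-\gamma_1)/\mu_0,\\
W(\infty)&=(1+\gamma_0)(1-\gamma_1)/\mu_1-(1-\gamma_0)(1+\gamma_1)/\mu_0 .
\end{align*}
Their sum is $2(1-\gamma_0\gamma_1)(1/\mu_1-1/\mu_0)$, so $\mu_1\le\mu_0$. But $\mu_1-\mu_0$ is the covariance of $X$ and $\omega(X)$ under $G_0$, which is positive unless $\omega$ is constant on $S$. Hence $G_0=G_1$.

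\subsection{Proof of (b) for an interval support}

Since $\varphi_0$ takes both signs on $S$, it has a zero $x_*$ in the interior of $S$. This is also a zero of $\varphi_1$, and the two slopes there have the same sign. Put $v_i=\varphi_i/|\varphi_i'(x_*)|$ and $\rho=\omega(x_*)/\omega$. Then, for some constant $\tau>0$,
\begin{equation}\label{sys}
v_1=\rho v_0\ \text{ on }S,\qquad dv_1'=(\tau/\rho)\,dv_0',\qquad\rho(x_*)=1 .
\end{equation}
Interchanging the populations replaces $\tau$ by $1/\tau$, so we may assume $\tau\ge1$.

Suppose that $\tau=1$, and put $\psi=v_1-v_0$. Then $d\psi'=(1/\rho-1)\,dv_0'$, and $|(1/\rho-1)v_0|=|\psi|/\rho$ on $S$. Both $\psi$ and $\psi'$ vanish at $x_*$. Lemma \ref{l4} on $(0,\infty)$ gives $\psi\equiv0$. Hence $\rho=1$ on $S$, and $G_0=G_1$.

It remains to exclude $\tau>1$. We claim that in this case
\begin{equation}\label{claim}
v_0'(x_*)\,\{\tau\rho(x)v_0'(x)-v_1'(x)\}>0\qquad\text{for all }x\in S.
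\end{equation}
The claim is contradictory, because \eqref{orth} and \eqref{sys} give
\[
\int\frac x\rho\,(\tau\rho v_0'-v_1')\,dv_0'
=\tau\int xv_0'\,dv_0'-\frac1\tau\int xv_1'\,dv_1'=0 .
\]
The proof of \eqref{claim} uses only \eqref{sys} and convexity on $S$. Both are preserved by reflection about $x_*$, so we may take $v_0'(x_*)=v_1'(x_*)=1$. The claim is clear at $x_*$.

\emph{Points to the right of $x_*$.} For $x\in S$ with $x>x_*$,
\[
\rho(x)=\frac{v_1(x)}{v_0(x)}
=\frac{(x-x_*)+\int_{x_*}^x(x-y)\{\tau/\rho(y)\}\,dv_0'(y)}{(x-x_*)+\int_{x_*}^x(x-y)\,dv_0'(y)} .
\]
Thus $\rho(x)$ is a weighted average of $1$ and of values of $\tau/\rho$, with positive weight on $1$. On a compact interval $[x_*,\bar x]\subset S$, let $m\ge\tau$ be the maximum of $\max(\rho,\tau/\rho)$. All values of $\tau/\rho$ there lie in $[\tau/m,m]$. If $m>\tau$, then $1$ is an interior point of $[\tau/m,m]$, and so is every value of $\rho$. The maximum $m$ would then not be attained. Hence $m=\tau$, which implies $\rho\ge1$. It follows that
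\[
v_1'\le1+\tau(v_0'-1)<\tau v_0'\le\tau\rho v_0' .
\]

\emph{Points to the left of $x_*$.} For $x\in S$ with $x<x_*$,
\begin{equation}\label{left}
\{\rho(x)-1\}v_0(x)=\int_x^{x_*}(y-x)\{\tau/\rho(y)-1\}\,dv_0'(y).
\end{equation}
Immediately to the left of $x_*$ we have $v_0<0$ and $\rho<\tau$. Suppose that one of these inequalities fails in $S$ to the left of $x_*$, and let $x$ be the largest point of failure. Then $v_0(x)\le0$, and the right side of \eqref{left} is positive. This forces $v_0(x)<0$ and $\rho(x)<1$, a contradiction. So both inequalities hold throughout this part of $S$, and \eqref{left} gives $\rho<1$ there. Consequently
\[
v_1'\le1-\tau(1-v_0')<\tau v_0' .
\]
Where $v_0'\le0$, the last term is at most $\tau\rho v_0'$, and \eqref{claim} follows.

For the other points, consider $W=v_0'v_1-v_1'v_0=v_0(\rho v_0'-v_1')$. We have $W(x_*)=0$, and to the left of $x_*$,
\[
dW=v_0(\rho-\tau/\rho)\,dv_0'\ge0 .
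\]
Hence $W\le0$ there, which means $v_1'\le\rho v_0'$. Where $v_0'>0$, this gives $v_1'<\tau\rho v_0'$. This proves \eqref{claim} and part (b).

\subsection{The second-order term and proof of (c)}

Let $G_0=G_1=G$ and $E(q\varphi)=0$. For $f=\eta^\top Q$ we have $\dot\Gamma_f(G)=E(f\varphi)=0$. Differentiating \eqref{dot} at $G$ in the direction $H$ gives
\[
\int(f\varphi+Kf)\,dH-\frac{E\{(X+\mu)f(X)\}}{\mu}\int\varphi\,dH=\int R_f\,dH .
\]
For $M=G+H$, the measure inside \eqref{path} is $G+H+(s-w_1)fG$ to first order. Therefore
\begin{equation}\label{T2}
T_2(\eta,H)=-\int R_f\,dH-\tfrac12(w_0-w_1)E(fR_f).
\end{equation}
Adding a constant to $f$ does not change $R_f$. Thus $r=3$ if and only if $R=0$ on $S$. We also record that, by the symmetry of $K$, the identity $ER_f=2E(f\varphi)$ holds whether or not its right side vanishes.

Now suppose that $r=3$. By Theorem \ref{t1} and part (a), the preceding paragraph applies. Take $f=\beta^\top q$ with $\beta\ne0$, and put $\psi=K\tilde f$ and $e_f=E\tilde f(X)$. Then
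\[
d\psi'=\tilde f\,d\varphi',\qquad\psi=-\tilde f\varphi\ \text{ on }S,\qquad E\{X\tilde f(X)\}=-\mu e_f ,
\]
where the last identity comes from \eqref{R}. Substituting it into \eqref{K} gives
\begin{align}
\psi(x)&=-e_f\Big\{1-\gamma+\frac{(1+\gamma)x}{\mu}\Big\}+\frac2\mu\int_0^x(x-y)\tilde f(y)\,dG(y)\label{psiL}\\
&=e_f\Big\{1+\gamma+\frac{(1-\gamma)x}{\mu}\Big\}+\frac2\mu\int_x^\infty(y-x)\tilde f(y)\,dG(y).\label{psiR}
\end{align}

\emph{The basis is scalar.} If $e_f=0$, then $\psi(0)=\psi'(0)=0$. Lemma \ref{l4} on $[0,\infty)$ gives $\psi\equiv0$, so $\tilde f=0$ on $S$, contrary to C3. Hence the linear map $\beta\mapsto e_f$ is injective, and $d=1$.

\emph{The basis is not monotone.} Suppose that $f$ is nondecreasing on $S$. The covariance of $X$ and $\tilde f(X)$ equals $-2\mu e_f$ and is positive, so $e_f<0$. Since $\psi/\varphi=-\tilde f$ on $S$, the argument of Section S3.2 gives $(\psi'\varphi-\psi\varphi')(0)\le0$. But by \eqref{phi} and \eqref{psiL} this value is $-2e_f(1-\gamma^2)/\mu>0$. Taking $f=\pm q$ shows that $q$ is not monotone on $S$.

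\emph{The support is not an interval.} At points of $S$ with $\varphi<0$, the functions $\psi$ and $\tilde f$ have the same sign. Let $I$ be any interval with $\varphi\le0$ on $I\cap S$. On $I$, the function $\psi$ is convex where it is positive and concave where it is negative. Hence $|\psi|$ is convex on $I$.

If $S$ is an interval, it contains at least one of the zeros $x_1<x_2$ of $\varphi$, and $\psi$ vanishes at each zero that $S$ contains. There are three cases.
\begin{itemize}
\item If $S$ contains both, then $|\psi|$ is convex on $[x_1,x_2]$ and vanishes at both ends. So $\psi=0$ there, and Lemma \ref{l4} gives $\psi\equiv0$, contrary to $e_f\ne0$.
\item If $S$ contains only $x_2$, then $|\psi|$ is convex on $[0,x_2]$ and lies above its tangent at zero. By \eqref{psiL} this tangent is positive at $x_2$, contrary to $\psi(x_2)=0$.
\item If $S$ contains only $x_1$, then $|\psi|$ is convex on $[x_1,\infty)$. By \eqref{psiR} it agrees for $x\ge x_2$ with the line $|e_f|\{1+\gamma+(1-\gamma)x/\mu\}$. It therefore lies above this line at $x_1$, contrary to $\psi(x_1)=0$.
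\end{itemize}
This proves (c). The final statement of the theorem follows from (a)--(c) and Theorem \ref{t1}. \hfill$\square$

\section{Proof of Theorem 3}

Let $\hat\beta$ consist of the last $d$ entries of $\hat\theta$, and let $\bar q_i$ be the mean of $q$ in sample $i$. At $\theta^*=0$, \eqref{theta} gives
\[
\hat\beta=\{\Var q(X)\}^{-1}(\bar q_1-\bar q_0)+o_p(n^{-1/2}).
\]
We have $ER=0$. Also $|R(x)|\le C(1+x)\{1+|q(x)|\}$, so $R\in L^2(G)$. The difference $\bar q_1-\bar q_0$ is uncorrelated with the pooled mean $\int R\,dF_n$. Hence $\sqrt n(\hat\beta,\int R\,dH_n)\to(U,V)$ in distribution. Lemma \ref{l1} gives $\hat\delta=T_2(\hat\eta,H_n)+O_p(n^{-3/2})$, and \eqref{T2} yields (a).

For (b) we use the method of Bhattacharyya (1946) and Barankin (1949). Let $g=(g_1,\ldots,g_k)^\top$ consist of bounded, centered, orthonormal functions in $L^2(G)$. For $u=(u_1,u_2)\in\mathbb R^d\times\mathbb R^k$, define $\eta$ and $h$ by
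\[
f=\eta^\top Q=(\Omega^{1/2}u_1)^\top(q-Eq),\qquad h=u_2^\top g .
\]
Let $\Lambda_n(u)$ be the likelihood ratio of $P_{\eta/\sqrt n,\,h/\sqrt n}$ to $P^*$. For one observation from sample $i$, the ratio has mean one and equals $1+s_i/\sqrt n+O(n^{-1})$ in $L^2(G)$. Here $s_0=h-w_1f$ and $s_1=h+w_0f$. If bars refer to a second vector $\bar u$, then
\[
w_0E(s_0\bar s_0)+w_1E(s_1\bar s_1)=E(h\bar h)+w_0w_1E(f\bar f)=u^\top\bar u .
\]
Hence $E_{P^*}\{\Lambda_n(u)\Lambda_n(\bar u)\}\to\exp(u^\top\bar u)$.

Write $T_2(\eta,hG)=u^\top Du$ with $D$ symmetric. Local asymptotic unbiasedness gives $E_{P^*}\{n\tilde\delta\Lambda_n(u)\}\to u^\top Du$. Let $\ell=\liminf n^2E(\tilde\delta^{\,2})$, which we may assume finite. For any finitely supported signed measure $\nu$, the Cauchy--Schwarz inequality gives
\[
\Big\{\int u^\top Du\,d\nu(u)\Big\}^2\le\ell\iint\exp(u^\top\bar u)\,d\nu(u)\,d\nu(\bar u).
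\]
Let $\nu$ run through finite-difference approximations of $\sum_{j,l}D_{jl}\partial_j\partial_l$ at the origin. In the limit, $(2\operatorname{tr}D^2)^2\le2\ell\operatorname{tr}D^2$. Thus $\ell\ge2\operatorname{tr}D^2=\Var(Z^\top DZ)$ for a standard normal vector $Z$.

By \eqref{T2}, $Z^\top DZ$ has the law of $L$, except that $\Var V$ is replaced by the covariance matrix of the projection of $R$ on the span of $g$. Bounded centered functions approximate $R$ in $L^2(G)$. Hence $\ell\ge\Var L$. \hfill$\square$

\section{Proof of Theorem 4}

\subsection{A logarithmic change of variable}

Let $v\ge0$ be a bounded, compactly supported function on $\mathbb R$ with positive integral, and put $N_\pm=\int e^{\pm u}v(u)\,du$. Let $G_v$ be the law of $e^{2s}$ when $s$ has density $e^{-s}v(s)/N_-$. Its mean is $N_+/N_-$, and \eqref{K} becomes
\begin{equation}\label{Klog}
Kf(e^{2s})=\frac{2e^s}{N_+}\int k_\gamma(s-u)f(e^{2u})v(u)\,du,\qquad k_\gamma(s)=\sinh|s|-\gamma\cosh s .
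\end{equation}
The Gini index $\gamma$ of $G_v$ is the unique solution of $\iint k_\gamma(s-u)v(s)v(u)\,ds\,du=0$. Also, $k_\gamma''-k_\gamma$ is twice the unit mass at zero. Below, solutions of differential equations have absolutely continuous first derivatives.

\begin{lemma}\label{l5}
Suppose that $y''-y=2v$ and $\int yv=0$. Suppose also that $y'^2-y^2$ has the same value to the left and to the right of the support of $v$. Then $y=k_\gamma*v$. In the coordinate $s$, the measure $\varphi\,dG_v$ equals $2yv\,ds/(N_+N_-)$.
\end{lemma}

\begin{proof}
For some constants $c_1$ and $c_2$,
\[
y(s)=\int\sinh|s-u|\,v(u)\,du-\tfrac12(c_1N_-e^s+c_2N_+e^{-s}).
\]
The value of $y'^2-y^2$ is $(1+c_1)(1-c_2)N_+N_-$ on the left and $(1-c_1)(1+c_2)N_+N_-$ on the right. Hence $c_1=c_2$ and $y=k_{c_1}*v$. The condition $\int yv=0$ gives $c_1=\gamma$. The last statement follows from \eqref{Klog}.
\end{proof}

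\subsection{A family of symmetric distributions}

For $a\in(\pi/4,\pi/2)$, put $\kappa=(-\cos2a)^{1/2}$ and $m_0=2\int_0^a\cos^2s\,ds>1$. Fix $a$ so close to $\pi/4$ that
\begin{equation}\label{small}
\tfrac12\kappa^2\int_0^2\sinh^2(\sqrt2\,u)\,du<1 .
\end{equation}
For $a<b<c$, let $\lambda$ be the even function that equals $-2$ on $[0,a]$, equals $1$ on $[b,c]$, and vanishes elsewhere on $[0,\infty)$. Define an even function $y$ and an odd function $z$ by
\begin{align*}
y''&=(1+\lambda)y,& y(0)&=-1,& y'(0)&=0,\\
z''&=(1-\lambda)z,& z(0)&=0,& z'(0)&=1 .
\end{align*}
On $[0,a]$ we have $y=-\cos s$. On $[a,b]$ we have $y=\kappa\sinh(s-s_0)$, where $s_0>a$ depends only on $a$. Since $\lambda\le1$, both $z$ and $z'$ are positive on $(0,\infty)$.

For $b\ge s_0$, the function $y$ is nonnegative and increasing on $[b,c]$. We determine $c=c(b)$ by $\int_b^cy^2=m_0$, so that $\int\lambda y^2=0$. The function $c(b)$ is continuous. Put
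\[
\Phi=y'z'-yz,\qquad W=yz'-y'z .
\]
Then $\Phi'=\lambda W$ and $W'=-2\lambda yz$. The signs of $y,y',z,z'$ at $a$ give $\Phi(a)>0>W(a)$, and both functions are constant on $[a,b]$. We show that the continuous function $\Psi(b)=\Phi(c(b))$ changes sign.

First let $b=s_0$. On $[b,c]$ we have $y=2^{-1/2}\kappa\sinh\{\sqrt2(s-b)\}$, so \eqref{small} gives $c-b>2$. Thus $y'(c)/y(c)<\sqrt2\coth(2\sqrt2)<2$. The function $z$ is affine on $[b,c]$, so $z(c)/z'(c)>c-b>2$. Hence $\Psi(s_0)<0$.

Next let $b\ge s_0+1$. We have $W<0$ on $[a,c]$, so $z/y$ decreases on $(s_0,c]$. On $[b,c]$ it is at most $C_0=z(s_0+1)/y(s_0+1)$, which does not depend on $b$. Hence $|W|\le|W(a)|+2C_0m_0$ on $[b,c]$. Moreover $c-b\le m_0/y(b)^2\to0$ as $b\to\infty$. It follows that $\Psi(b)\to\Phi(a)>0$.

We can therefore choose $s_0<b_1<b_*<b_2$ with
\[
\Psi(b_1)<0,\qquad\Psi(b_*)=0,\qquad\Psi(b_2)>0 .
\]
For every $b>s_0$, the function $v=\lambda y/2$ is even. It is positive on
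\[
I_b=[-c,-b]\cup[-a,a]\cup[b,c]
\]
and vanishes elsewhere. Lemma \ref{l5} applies and gives $y=k_\gamma*v$.

\subsection{Proof of (a)}

Take $b=b_*$ and $G_0=G_1=G_v$. On $I_b$ put $g=-z/y$ and $q(e^{2s})=g(s)$. Extend $q$ to a bounded continuous function on $(0,\infty)$. The function $g$ is odd and nonconstant, so C2--C4 hold. Since $\mu=1$ and $\int g(u)v(u)\cosh u\,du=0$, we have $\tilde q=q$.

Let $z_*=k_\gamma*(gv)$. Both $z$ and $z_*$ are odd solutions of $f''-f=2gv$. Hence $z=z_*+\alpha\sinh s$ for some constant $\alpha$. For $s\ge c$,
\[
y=N_+(\sinh s-\gamma\cosh s),\qquad
z_*=-(\cosh s-\gamma\sinh s)\int g(u)v(u)\sinh u\,du .
\]
There $z_*$ is a multiple of $y'$, so it contributes nothing to $\Phi=y'z'-yz$. The remaining term gives $\Psi(b_*)=\alpha N_+$. Thus $\alpha=0$ and $z=z_*$. By \eqref{Klog},
\[
R(e^{2s})=\frac{2e^s}{N_+}\{g(s)y(s)+z(s)\}=0,\qquad s\in I_b .
\]
In particular $E(q\varphi)=ER/2=0$. Theorem \ref{t2}(a) gives $r\ge2$, and \eqref{T2} then gives $r=3$.

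\subsection{Proof of (b)}

For $b\in[b_1,b_2]$, let $m=\lambda y^2$. This function is even and has integral zero. Let $y_t$ solve
\[
y_t''=y_t+m/y_t,\qquad y_t(0)=-1,\qquad y_t'(0)=t ,
\]
where $m/y_t$ is read as zero outside $I_b$. At $t=0$ the solution is $y$, which is bounded away from zero on $I_b$, uniformly in $b\in[b_1,b_2]$. For small $t$, the solution therefore exists, has the sign of $y$ on $I_b$, and depends continuously on $(b,t)$ and smoothly on $t$. Its derivative in $t$ at zero solves the linearized equation $f''=(1-\lambda)f$ with $f(0)=0$ and $f'(0)=1$. This derivative is thus $z$. By parity,
\[
\Delta(b,t):=(y_t'^2-y_t^2)(c)-(y_t'^2-y_t^2)(-c)=4t\Psi(b)+o(t)
\]
for each $b$. Fix a small $t>0$ with $\Delta(b_1,t)<0<\Delta(b_2,t)$, and choose $b$ with $\Delta(b,t)=0$.

Put $v_0=m/(2y_t)\ge0$ and $v_1(s)=v_0(-s)$, and let $G_i=G_{v_i}$. Lemma \ref{l5} applies to $y_t$ and to its reflection, and the product $N_+N_-$ is the same for both. In the coordinate $s$ we obtain
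\[
\varphi_0\,dG_0=\varphi_1\,dG_1=\frac{m(s)\,ds}{N_+N_-} .
\]
On $I_b$ put $q(e^{2s})=\log\{y_t(s)/y_t(-s)\}$, and extend $q$ as before. Then $dG_1/dG_0$ is proportional to $e^q$. As a function of $s$, $q$ has derivative $-2t\ne0$ at zero. Hence $G_0\ne G_1$, and C2--C4 hold. Finally, $q$ is odd in $s$ and $m$ is even, so $\int q\varphi_0\,dG_0=0$. Theorem \ref{t2}(a) gives $r\ge2$, and Theorem \ref{t1} gives $r=2$. Neither construction involves $w_0$. \hfill$\square$

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}
\item Anderson, J. A. (1979). Multivariate logistic compounds. \emph{Biometrika} 66, 17--26.
\item Barankin, E. W. (1949). Locally best unbiased estimates. \emph{Annals of Mathematical Statistics} 20, 477--501.
\item Bei, X. and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.
\item Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8, 1--14.
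\item Chen, Q. and Fang, Z. (2019). Inference on functionals under first order degeneracy. arXiv:1901.04861.
\item Davidson, R. (2009). Reliable inference for the Gini index. \emph{Journal of Econometrics} 150, 30--40.
\item Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. \emph{Bernoulli} 22, 38--59.
\item Glonek, G. F. V. (1993). On the behaviour of Wald statistics for the disjunction of two regular hypotheses. \emph{Journal of the Royal Statistical Society, Series B} 55, 749--755.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.
\item Ma, Y., Zhuang, W. and Liu, H. (2026). Semiparametric efficiency for entropic optimal transport under structured distribution shift. arXiv:2611.27261.
\item Qin, J. and Zhang, B. (1997). A goodness-of-fit test for logistic regression models based on case-control data. \emph{Biometrika} 84, 609--618.
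\item Yuan, M., Li, P. and Wu, C. (2021). Semiparametric inference on Gini indices of two semicontinuous populations under density ratio models. arXiv:2106.02741.
\item Zhang, A. G. and Chen, J. (2023). Optimal estimation under a semiparametric density ratio model. arXiv:2309.09103.
\end{list}}

\end{document}
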